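# Clustering is difficult even when it matters, until the margin is logarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daniely, Linial and Saks proposed that clustering is easy whenever the data has a good clustering, one in which every point prefers its own cluster by a factor $\gamma>1$. They proved this for metric spaces with a few large clusters. Much of the data that gets clustered, however, comes as a network or a table of similarities. We determine, up to a factor of $\log\log n$, the margin at which their thesis becomes true for such data.

If $n$ points have a clustering into $k$ parts with margin $\gamma\ge C\log n$, then a deterministic polynomial-time algorithm finds a clustering into $k$ parts with margin $\Omega(\gamma/\log n)$. It recovers exactly every cluster that contains no smaller cluster of the latter margin. Nothing is assumed about the number, sizes or expansion of the clusters. Under a standard complexity assumption, no efficient algorithm succeeds at margin $c\log n/\log\log n$.

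At constant margins the thesis fails already for two clusters of equal size. For every even $d\ge4$ it is NP-hard to tell whether a $d$-regular graph has a bisection in which every vertex has at most one neighbor across, or has no partition at all in which every vertex has a strict majority of its neighbors in its own part. Finding such a bisection remains hard, under randomized reductions, when it is the only good clustering of the graph.

## 1 Introduction

Most objective functions for clustering are hard to optimize, and yet data is clustered successfully every day. Daniely, Linial and Saks [15] suggested an explanation: the hard inputs are those that have no meaningful clustering. They also suggested how to test it. One first defines what a good clustering is, and then asks whether one can be found efficiently whenever it exists.

Their definition requires every point to be $\gamma$ times closer, on average, to its own cluster than to any other. For fixed $\gamma>1$ and $\alpha>0$, they find in polynomial time all such clusterings of a metric space in which each cluster holds an $\alpha$ fraction of the points. This leaves out two common situations.

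1. The input may be a similarity function, such as a social network, a nearest-neighbor graph or a kernel matrix. The algorithm of [15] estimates averages from a small sample. In a sparse graph, most points have no neighbor in such a sample.
2. The number of clusters may be large. Ben-David [9] singles out the dependence on this number as a main weakness of the evidence for the thesis.

We treat both situations together, for an arbitrary nonnegative similarity function. The thesis turns out to be false for every constant margin and true for a logarithmic one.

### 1.1 A Framework for Clustering by Similarity

Let $X$ be a set of $n\ge2$ points with a similarity function $w:X\times X\to[0,\infty)$, which need not be symmetric. Write $w(x,A)=\sum_{y\in A}w(x,y)$, and assume that $w(x,X)>0$ for all $x$. A partition of $X$ into $k\ge2$ nonempty parts $C_1,\dots,C_k$ is a **$\gamma$-clustering** if

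$$w(x,C_i)\ \ge\ \gamma\cdot w(x,X\setminus C_i)\qquad\text{for all } i \text{ and all } x\in C_i .$$

We call $\gamma$ the **margin**. A clustering is **good** if it is a $\gamma$-clustering for some $\gamma>1$. A set $C$ is a **$\gamma$-cluster** if $\{C,X\setminus C\}$ is a $\gamma$-clustering. Every part of a $\gamma$-clustering is a $\gamma$-cluster.

Two comments on these definitions:

- The direct analogue of the definition in [15] compares average similarities to the individual clusters. For two clusters of equal size it is identical to ours. If all clusters have at least $\alpha n$ points, each definition implies the other with $\alpha\gamma$ in place of $\gamma$.
- For a graph, $w$ is the adjacency matrix. A $d$-regular graph is the $d$-nearest-neighbor graph of the rows of its vertex-edge incidence matrix. Our hardness results therefore hold for nearest-neighbor graphs of Euclidean data.

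Throughout, $\Lambda=16\lceil16\ln n\rceil$, and the input similarities are rational. We begin with the positive result.

**Theorem 1.1.** *Let $\gamma\ge4\Lambda$ and $\gamma'=\gamma/(2\Lambda)$. Given $w$ and $\gamma$, the following can be done deterministically.*

1. *For every $k$ such that $X$ has a $\gamma$-clustering into $k$ parts, find a $\gamma'$-clustering into $k$ parts in polynomial time.*
2. *Find in polynomial time a family of disjoint $\gamma'$-clusters that includes every $\gamma$-cluster having no $\gamma'$-cluster as a proper subset. In particular, a $\gamma$-clustering into such clusters is recovered exactly.*
3. *If every $\gamma'$-cluster has at least $\alpha n$ points, list all $\gamma$-clusterings in time $\alpha^{-1/\alpha}$ times a polynomial in the input size.*

The logarithmic margin is necessary, up to a factor of $\log\log n$.

**Theorem 1.2.** *There is a constant $c>0$ with the following property. Unless $NP\subseteq DTIME(n^{O(\log\log n)})$, no polynomial-time algorithm, given an $n$-vertex regular graph and an integer $k$, distinguishes between these cases:*

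- *The graph has a $\gamma$-clustering into $k$ parts with $\gamma\ge c\log n/\log\log n$.*
- *Every good clustering of the graph has fewer than $k/2$ parts.*

One might hope that the difficulty comes only from the number of clusters, as it does in metric spaces. The next theorem rules this out.

**Theorem 1.3.** *Fix an even $d\ge4$.*

1. *It is NP-hard to distinguish $d$-regular bipartite graphs that have a $(d-1)$-clustering into two equal parts from those that have no good clustering, into any number of parts of any sizes.*
2. *Unless $NP=RP$, no polynomial-time algorithm finds such a bisection, even under the promise that it is the only good clustering of the graph.*

*If the degree is allowed to grow, then for every $\eta>0$ the first problem has no polynomial-time algorithm even at margin $(\log n)^{1/2-\eta}$, unless $NP\subseteq DTIME(2^{\mathrm{polylog}\,n})$.*

Both ends of the gap in part 1 are extremal. A margin above $d-1$ means that the graph is disconnected. Margin exactly $1$ is attainable in every $d$-regular bipartite graph with $d$ even, by a theorem of Kaneko [21].

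### 1.2 An overview

Section 2 deals with large margins. In a $\gamma$-clustering, a random walk from any point is likely to stay in its cluster for $\Omega(\gamma)$ steps. Two points whose short walks end in similar distributions may therefore be merged without error. An entropy argument (Lemma 2.1) shows that walks of length $O(\log n)$ keep supplying such pairs. To make progress at every point, we let the walk leave each merged group through a point that is poorly attached to it. When no merge is left, every cluster contains a group that is itself a cluster (Corollary 2.3). Theorem 1.1 follows from this.

Section 3 deals with small margins. Lemma 3.1 turns clustering into a coloring problem. For two clusters, the objects to be colored are the small decision trees over the variables of a formula, and a satisfying assignment colors each tree by its output. Conversely, a good clustering is a function of low sensitivity on these trees, and we extract a satisfying assignment from it (Lemma 3.4). For constant $d$ this needs no PCP machinery. For growing margins we extract strategies for a two-prover game instead.

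Section 4 discusses earlier work and the questions that remain.

## 2 Clustering with a Large Margin – $\gamma$ exceeds $\log n$

In this section $\gamma\ge4\Lambda$, and we put

$$P(x,A)=\frac{w(x,A)}{w(x,X)},\qquad T=\lceil16\ln n\rceil,\qquad \epsilon=\frac1\gamma,\qquad \delta=\Lambda\epsilon\le\frac14 .$$

Thus $\Lambda=16T$. In a $\gamma$-clustering, every point $x$ of a part $C$ has $P(x,X\setminus C)\le\epsilon$. Conversely, a partition into at least two parts in which this quantity never exceeds $\delta$ is a $\gamma'$-clustering, since $(1-\delta)/\delta\ge\gamma'$. We write $\|\mu-\nu\|$ for total variation distance.

The first lemma says that a walk on few states cannot remember all of its choices.

**Lemma 2.1.** *Let $R$ be a stochastic matrix on a nonempty set of at most $n$ states, with all entries at most $\frac12$. Then there are states $v\ne v'$ with $\|R^T(v,\cdot)-R^T(v',\cdot)\|\le\frac12$.*

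**Proof.** Let $Y_0,Y_1,\dots$ be a stationary chain with transition matrix $R$, and let $h_t=H(Y_t\mid Y_0)$, in nats. Since $h_0=0$ and $h_T\le\ln n$, some $t<T$ has $h_{t+1}-h_t\le\frac1{16}$. By stationarity and the Markov property,

$$h_{t+1}-h_t=H(Y_{t+1}\mid Y_0)-H(Y_{t+1}\mid Y_0,Y_1)=I(Y_1;Y_{t+1}\mid Y_0).$$

Hence some state $u$ satisfies

$$\sum_vR(u,v)\,D_{KL}\big(R^t(v,\cdot)\,\big\|\,R^{t+1}(u,\cdot)\big)\le\frac1{16}.$$

Pinsker's inequality gives

$$\sum_vR(u,v)\,\|R^t(v,\cdot)-R^{t+1}(u,\cdot)\|^2\le\frac1{32}.$$

The states $v$ for which this distance is at most $\frac14$ therefore have $R(u,\cdot)$-measure greater than $\frac12$. No single state has that much measure, so there are two of them, $v$ and $v'$. Their $t$-step distributions are within distance $\frac12$, and further steps do not increase the distance. $\square$

We now describe a merging procedure. It maintains a partition of $X$ into *groups*, which are initially singletons. A group $G$ is **leaky** if some $x\in G$ has $P(x,X\setminus G)>\delta$. Otherwise it is a **core**.

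For each leaky group choose such a point $x_G$. Define a Markov chain $Q$ on the groups by

$$Q(G,G')=\frac{P(x_G,G')}{P(x_G,X\setminus G)}\quad(G'\ne G),\qquad Q(G,G)=0$$

when $G$ is leaky, and by $Q(G,G)=1$ when $G$ is a core. Two distinct groups $G,G'$ may be merged by either of two rules.

- **Rule 1.** Some $x\in G$ has $P(x,G')>\epsilon$.
- **Rule 2.** $\|Q^T(G,\cdot)-Q^T(G',\cdot)\|\le\frac34$.

We merge one pair at a time and recompute $Q$, until neither rule applies.

**Lemma 2.2.** *The final groups have the following properties.*

1. *For every $\gamma$-clustering, each group is contained in one of its parts.*
2. *$P(x,G)\le\epsilon$ for every group $G$ and every $x\notin G$.*
3. *Every nonempty union $U$ of leaky groups contains a point $x$ with $P(x,X\setminus U)>2\epsilon$.*

**Proof.** Fix a $\gamma$-clustering, and suppose that the current groups refine it. Rule 1 clearly merges only groups from the same part. A step of $Q$ leaves the current part with probability at most $\epsilon/\delta=1/\Lambda$. A walk of $T$ steps thus stays in its part with probability at least $\frac{15}{16}$. Groups in different parts consequently have $T$-step distributions at distance at least $\frac78$, and Rule 2 does not merge them. Part 1 follows by induction.

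Part 2 holds because Rule 1 does not apply.

Suppose that $U$ violates part 3. From every group in $U$, the chain $Q$ leaves $U$ with probability at most $2/\Lambda$. Let $R$ be the chain on the groups in $U$ obtained by conditioning each row of $Q$ on staying in $U$. By part 2, these rows of $Q$ have entries at most $1/\Lambda$. The entries of $R$ are therefore at most $1/(\Lambda-2)\le\frac12$.

Lemma 2.1 gives distinct groups $G,G'$ in $U$ with $\|R^T(G,\cdot)-R^T(G',\cdot)\|\le\frac12$. Coupling the two chains step by step shows that

$$\|R^T(G,\cdot)-Q^T(G,\cdot)\|\le\frac{2T}{\Lambda}=\frac18,$$

and likewise for $G'$. Hence Rule 2 applies to $G$ and $G'$, a contradiction. $\square$

From here on, groups and cores refer to the final partition. The cores are computed once, and they control all $\gamma$-clusterings simultaneously.

**Corollary 2.3.** *Every core other than $X$ is a $\gamma'$-cluster. Every $\gamma$-cluster contains a core, and can be computed in polynomial time from the list of cores that it contains.*

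**Proof.** The first claim follows from the definition of a core and Lemma 2.2(2).

A $\gamma$-cluster $C$ is a union of groups by Lemma 2.2(1). By Lemma 2.2(3), these groups are not all leaky.

To compute $C$, let $S$ be the union of its cores. As long as some $x\notin S$ has $P(x,S)>\epsilon$, add the group of $x$ to $S$. Such an $x$ must lie in $C$, so $S\subseteq C$ throughout. At the end, $U=C\setminus S$ is a union of leaky groups, and every $x\in U$ satisfies

$$P(x,X\setminus U)=P(x,S)+P(x,X\setminus C)\le2\epsilon .$$

By Lemma 2.2(3), $U$ is empty. $\square$

**Note 2.4.** Such a structure theorem requires a logarithmic margin, regardless of running time. In the $n$-vertex hypercube, each coordinate defines a $(\log_2n-1)$-clustering. The common refinement of these clusterings consists of singletons.

### Algorithmic Aspects

We now prove Theorem 1.1. The procedure performs fewer than $n$ merges, each of which takes polynomial time. If it ends with a single group, then $X$ has no $\gamma$-clustering, so assume that it does not.

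For part 2, output the cores. A $\gamma$-cluster contains a core, and if it has no $\gamma'$-cluster as a proper subset, then it equals that core.

For part 3, there are at most $1/\alpha$ cores, and so at most $\alpha^{-1/\alpha}$ partitions of the set of cores. For each of them, reconstruct the parts as in Corollary 2.3 and test whether they form a $\gamma$-clustering.

For part 1, we choose $k-1$ cores and let the rest of $X$ be the last part. The choice must ensure that no remaining point is strongly attached to the union of the chosen cores. For a core $K$, put

$$a(x,K)=P(x,K)/\epsilon\quad(x\notin K),\qquad a(x,K)=0\quad(x\in K).$$

By Lemma 2.2(2), $0\le a(x,K)\le1$. Choose distinct cores one at a time, each time minimizing

$$\Phi=\sum_{x\in X}\ \prod_{K\text{ chosen}}\big(1+a(x,K)\big).$$

To analyze this, fix a $\gamma$-clustering into $k$ parts and a core $K_i^*$ in each part. For every $x$, the core from its own part contributes at most $1$ to $\sum_ia(x,K_i^*)$. All the others together contribute at most $1$. Hence the sum is at most $2$.

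After $j$ choices, at least $k-j$ of the cores $K^*_i$ are still available. Averaging over them shows that the next choice multiplies $\Phi$ by at most $1+\frac2{k-j}$. At the end,

$$\Phi\le n\prod_{i=2}^k\frac{i+2}{i}=\frac{n(k+1)(k+2)}6\le n^3 .$$

Since $2^a\le1+a$ on $[0,1]$, every $x$ has $\sum_{K\text{ chosen}}a(x,K)\le3\log_2n$.

The last part is nonempty, because some $K_i^*$ was not chosen. Each of its points sends at most $3\epsilon\log_2n\le\delta$ outside it. Each point of a chosen core sends at most $\delta$ outside that core. We have thus found a $\gamma'$-clustering into $k$ parts. $\square$

**Note 2.5.** The clusters that we recover may contain cuts far sparser than the cut between them. Replace each vertex of a long cycle by $m$ independent vertices, and each edge by a complete bipartite graph. Join two copies of the result by a perfect matching. The two copies form a $2m$-clustering, while the conductance inside each tends to zero with the length of the cycle. For $m\ge2\Lambda$ and $\gamma=2m$, the algorithm returns the two copies. Indeed, a core can separate neither two of the $m$ vertices that replace one vertex, nor two consecutive sets of this kind.

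## 3 Clustering with a Small Margin

All of our reductions pass through one coloring problem. For $r\ge2$, an **$r$-system** is a finite set of *items* with a list of *constraints* $(v;v_1,\dots,v_r)$. An item may appear more than once in a constraint. A coloring of the items, with any number of colors, is

- **strong** if in every constraint, $v_i$ differs in color from $v$ for at most one index $i$;
- **weak** if in every constraint, $v_i$ has the color of $v$ for at least one index $i$.

We identify colorings that differ only in the names of the colors.

**Lemma 3.1.** *Given an $r$-system, one can construct in polynomial time a simple $2r$-regular bipartite graph with the following properties.*

1. *A strong coloring with $k\ge2$ colors yields a $(2r-1)$-clustering into $k$ parts. If $k=2$ and an automorphism of the system exchanges the two colors, then the parts have equal size.*
2. *A good clustering into $k$ parts yields a weak coloring with $k$ colors, and distinct clusterings yield distinct colorings.*

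The construction is given in the appendix.

### 3.1 Two Clusters

Let $\varphi$ be a 3CNF formula with $m\ge2$ variables and at least one clause. In our decision trees no variable is queried twice on a path. We identify each leaf with the subcube of $\{0,1\}^m$ that reaches it, and write $\oplus$ for symmetric difference. For an integer $L$, define an $r$-system $\Sigma_L(\varphi)$ as follows.

- The items are the sets $S\subseteq\{0,1\}^m$ that are unions of leaves of a decision tree with at most $L$ leaves.
- A tuple $(S;S_1,\dots,S_r)$ is a constraint if there is a clause of $\varphi$ such that every assignment satisfying that clause lies in $S\oplus S_i$ for at most one index $i$.

There are $m^{O(L)}$ items, and each tuple depends on $O(rL)$ variables. The system can therefore be written down in time $m^{O(rL)}$.

If $a$ satisfies $\varphi$, then coloring $S$ according to whether $a\in S$ is a strong coloring. Complementation is an automorphism that exchanges its two colors. So the graph of Lemma 3.1 has a $(2r-1)$-clustering into two equal parts.

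For the converse we use two properties of a weak coloring. Both are immediate from the definition.

- **(A)** If $S,S_1,\dots,S_r$ are items and the sets $S\oplus S_i$ are pairwise disjoint, then some $S_i$ has the color of $S$.
- **(B)** If $S,S'$ are items and one clause is violated by all assignments in $S\oplus S'$, then $S$ and $S'$ have the same color.

We first show that every color appears on a very small tree.

**Lemma 3.2.** *Fix a weak coloring of $\Sigma_L(\varphi)$, an item $S$ and an assignment $a$. There is an item $S'$ of the same color that is a union of leaves of a tree with at most $r$ leaves, and such that $a\in S'$ if and only if $a\in S$.*

**Proof.** Represent $S$ by a tree whose leaves are marked "in" or "out". If it has more than $r$ leaves, choose leaves $\ell_1,\dots,\ell_r$ that do not contain $a$. Let $S_i$ be represented by the tree in which the parent of $\ell_i$ is replaced by the subtree at the sibling of $\ell_i$. This tree has one leaf fewer, and $S\oplus S_i\subseteq\ell_i$. By (A), some $S_i$ has the color of $S$. Replace $S$ by $S_i$ and repeat. $\square$

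The *sensitivity* of a Boolean function is the maximum, over all inputs, of the number of single coordinates whose flip changes the value. We need the following theorem of Simon [27]. A proof is included in the appendix.

**Proposition 3.3.** *A Boolean function of sensitivity at most $r$ depends on at most $r4^r$ of its coordinates.*

**Lemma 3.4.** *Let $L=r+7r4^r$, and fix a weak coloring of $\Sigma_L(\varphi)$. Let $S,S'$ be unions of leaves of one tree with at most $r$ leaves. If their colors differ, then $S\oplus S'$ contains a satisfying assignment of $\varphi$.*

**Proof.** Let $F$ be the indicator of the color of $S$. For a tree with at most $L$ leaves, $F$ restricts to a Boolean function on the unions of its leaves, with one coordinate per leaf. By (A), this function has sensitivity less than $r$. Call a leaf *relevant* if the function depends on it. By Proposition 3.3, there are at most $J=r4^r$ relevant leaves.

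Suppose that a leaf is split by further queries. The other relevant leaves stay relevant. If the split leaf was relevant, then so is one of its pieces, as we see by toggling the pieces one at a time.

Toggling leaves also shows that the given tree has a relevant leaf inside $S\oplus S'$. Repeat the following step for as long as possible. Choose a relevant leaf inside $S\oplus S'$ and a clause, such that splitting the leaf by the unfixed variables of the clause creates at least two relevant pieces, and perform this split.

Each step adds at most seven leaves and increases the number of relevant ones. The process therefore stops after fewer than $J$ steps, and one more split would still leave at most $L$ leaves.

Let $\ell\subseteq S\oplus S'$ be a relevant leaf of the final tree. For every clause $C$, splitting $\ell$ by the variables of $C$ creates exactly one relevant piece $\ell_C$. By (B), the values that $\ell_C$ gives to these variables satisfy $C$.

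It remains to check that these values are consistent across clauses. Let $z$ be a variable that $\ell$ does not fix. Split $\ell$ by $z$ alone, and choose a relevant half $H_z$. If $C$ contains $z$, then splitting further by the other variables of $C$ leaves a relevant piece inside $H_z$. This piece must be $\ell_C$, so $\ell_C\subseteq H_z$.

The unique assignment in $\ell\cap\bigcap_zH_z$ thus lies in every $\ell_C$, and satisfies $\varphi$. $\square$

**Proof of Theorem 1.3, parts 1 and 2.** Take $r=d/2$ and $L=r+7r4^r$, and apply Lemma 3.1 to $\Sigma_L(\varphi)$. For fixed $d$ this takes polynomial time. We have seen that a satisfying assignment gives the required bisection.

If $\varphi$ is unsatisfiable, then by Lemmas 3.2 and 3.4 every weak coloring gives every item the color of $\emptyset$. The graph then has no good clustering. This proves part 1.

Suppose that $\varphi$ has exactly one satisfying assignment $a$. The same two lemmas show that items avoiding $a$ have the color of $\emptyset$, and that items containing $a$ have the color of $\{0,1\}^m$. So the bisection is the only good clustering. Valiant and Vazirani [28] showed that distinguishing uniquely satisfiable formulas from unsatisfiable ones in polynomial time implies $NP=RP$. This holds for 3CNF formulas by the standard parsimonious reduction. Since a proposed clustering can be checked, part 2 follows. $\square$

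For growing margins, the trees of Lemma 3.4 are too large. We shrink them by starting from a two-prover game.

In the *$t$-fold game* of $\varphi$, we choose $t$ clauses independently and uniformly, and a uniform variable from each. Alice receives the clauses and answers with a satisfying assignment for each of them. Bob receives the variables and answers with their values. They win if the answers agree. Private randomness does not increase the best winning probability.

The following combines the PCP theorem [3] with parallel repetition [25]; see Feige [16] for this form.

**Theorem 3.5.** *There are a constant $\beta>0$ and a polynomial-time reduction from SAT to 3CNF formulas, with three distinct variables in each clause and five occurrences of each variable, with the following properties. Satisfiable instances are mapped to satisfiable formulas. For an unsatisfiable instance and every $t$, the $t$-fold game cannot be won with probability greater than $2^{-\beta t}$.*

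In the rest of the section, $\varphi$ comes from this reduction and $t=\lceil(4/\beta)\log_2r\rceil$. In the unsatisfiable case, the winning probability is then at most $r^{-4}$.

**Lemma 3.6.** *Let $L=r+6rt$. If $\Sigma_L(\varphi)$ has a weak coloring with at least two colors, then the $t$-fold game can be won with probability at least $r^{-3}$.*

**Proof.** Call an item *red* if its color differs from that of $\emptyset$. By Lemma 3.2, some red item is a union of leaves of a tree $\tau$ with at most $r$ leaves.

For a set $U$ of at most $3t$ variables, a *$U$-cell* is a nonempty set obtained from a leaf of $\tau$ by fixing all variables in $U$. Any union of at most $2r$ such cells is an item, since each cell adds at most $3t$ leaves to $\tau$. Let $\mathcal R_U$ be the family of red unions of at most $r$ $U$-cells. We know that $\mathcal R_\emptyset$ is nonempty.

We claim that if $W\subseteq U$, then every $S\in\mathcal R_W$ contains a member of $\mathcal R_U$. It suffices to treat the case where $U$ has one more variable than $W$. Then $S$ is a union of at most $2r$ $U$-cells. As long as it has more than $r$ cells, (A) lets us delete one without changing the color. This proves the claim. In particular, every $\mathcal R_U$ is nonempty.

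*Bob's strategy.* For each set $W$ of at most $t$ variables, fix $S_W\in\mathcal R_W$. If his question has variable set $W$, Bob answers according to a random $W$-cell of $S_W$.

*Alice's strategy.* Let $U$ be the set of variables in her clauses. Let $\mathcal R^*$ consist of the members of $\mathcal R_U$ all of whose cells satisfy these clauses. By (B), violating cells can be deleted one at a time, so every member of $\mathcal R_U$ contains a member of $\mathcal R^*$.

Red items are nonempty, and (A) with $S=\emptyset$ shows that no $r$ of them are pairwise disjoint. Alice fixes a maximal pairwise disjoint subfamily of $\mathcal R^*$. Its cells form a nonempty list of size at most $r^2$, and every member of $\mathcal R^*$ contains a cell from this list. She answers according to a random cell in the list.

For any pair of questions we have $W\subseteq U$. Thus $S_W$ contains a member of $\mathcal R^*$, and hence a cell from Alice's list. She picks this cell with probability at least $r^{-2}$. Independently, Bob picks the $W$-cell containing it with probability at least $r^{-1}$. If both happen, they win. $\square$

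**Proof of Theorem 1.3, last assertion.** Take $r=\lceil(\log m)^b\rceil$ for a constant $b$, and $L=r+6rt$. A satisfiable formula gives a bisection with margin $2r-1$. By Lemma 3.6, an unsatisfiable instance gives a graph with no good clustering.

The running time and the number $n$ of vertices are at most $m^{O(r^2\log r)}=2^{\mathrm{polylog}\,m}$. Hence $\log n=O(r^{2+1/b}\log r)$. For $b$ large enough in terms of $\eta$, and large $m$, we get $2r-1\ge(\log n)^{1/2-\eta}$. $\square$

### 3.2 Many Clusters

When the number of clusters is prescribed, a much smaller system suffices.

**Proof of Theorem 1.2.** Let $r=\lceil\log_2m\rceil$, let $t$ be as above, and let $q$ be the number of questions to Alice. The items are a special item $\bot$ and all pairs $(A,\sigma)$, where $A$ is a question to Alice and $\sigma$ is an assignment to its variables that satisfies its clauses. We include the constraint

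$$\big(\bot;(A_1,\sigma_1),\dots,(A_r,\sigma_r)\big)$$

in each of two cases:

- The questions $A_i$ are all equal, and the $\sigma_i$ are distinct.
- Some question to Bob can be asked together with each $A_i$, and the $\sigma_i$ give $r$ distinct answers to it.

A question to Bob can be asked together with at most $5^t$ questions to Alice, and each of these has at most $8^t$ assignments. The system therefore has size $m^{O(t)}2^{O(tr)}=2^{O(r\log r)}$.

Consequently the graph of Lemma 3.1 is constructed in time $m^{O(\log\log m)}$. Its number $n$ of vertices satisfies $2r-1\ge c\log n/\log\log n$ for an absolute constant $c>0$. Put $k=q+1$.

Suppose that $a$ satisfies $\varphi$. Give each of the $q$ pairs that agree with $a$ a color of its own, and give all other pairs the color of $\bot$. At most one pair in each constraint agrees with $a$. So this is a strong coloring with $k$ colors.

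Suppose instead that the instance is unsatisfiable, and consider a weak coloring. Call a pair *selected* if its color differs from that of $\bot$. The constraints ensure that each question to Alice has fewer than $r$ selected pairs. They also ensure that, for each question to Bob, the selected pairs whose questions can accompany it give fewer than $r$ distinct answers to it.

Let $p$ be the fraction of Alice's questions that have a selected pair. Alice answers with a selected pair whenever she has one. Bob chooses at random among the answers just described. They win with probability at least $p/r$, so $p\le r^{-3}$. The number of colors is therefore at most

$$1+rpq\le1+\frac q{r^2}<\frac k2$$

for large $m$. Lemma 3.1 completes the proof. $\square$

## 4 Conclusion

### 4.1 Relation to other work

#### Notions of good clustering

The question studied here and the multiplicative form of the margin are due to [15]. Theorem 1.1(3) is the counterpart of their listing theorem. Theorem 1.3 shows that their theorem does not extend to similarities at any constant margin.

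Balcan, Blum and Vempala [5] allow general bounded similarities, but their average attraction property requires an additive gap. In sparse graphs with large clusters, this gap tends to zero. Arora, Ge, Sachdeva and Schoenebeck [2] find overlapping communities under assumptions on their internal structure, such as density. The parts of a good clustering of a graph are the strong communities of Radicchi et al. [24]. For center-based objectives in metric spaces, a constant amount of perturbation resilience suffices for exact optimization [1].

#### Random walks and spectral methods

Comparing the endpoint distributions of short walks is an established idea, both as a heuristic [23] and in property testing [14]. The guarantees in [14], like those for spectral clustering [22], assume well-connected clusters or an eigenvalue gap. We assume neither, and rely instead on a margin that holds at every point.

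The proof of Lemma 2.1 is the entropy method of Kaimanovich and Vershik [19], in a quantitative form close to that of Benjamini, Duminil-Copin, Kozma and Yadin [10]. Our contribution is the chain on leaky groups, which turns this average statement into an exact description of all the clusterings.

#### Cuts with degree constraints

Clusterings of a graph with margin $1$ are called internal or satisfactory partitions [6, 8]. Several exact versions of the problem are known to be NP-complete [8, 11]. These include the existence of a cut in which each vertex has at most one neighbor across, due to Chvátal [13]. Gomes and Sau [18] proved the same for at most $r-1$ neighbors across in $2r$-regular graphs, and the blocks in our appendix are adapted from their gadget. These results have no gap. Theorem 1.3 shows that a cut of the second kind is hard to find even when one of the first kind is promised.

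There is also a consequence for Min-Max $s$–$t$ Cut, in which one minimizes the largest number of cut edges at a vertex. Charikar, Gupta and Schwartz [12] gave an $O(\sqrt n)$-approximation, and the best hardness factor known to us is $2-\epsilon$ [20]. Place $s$ and $t$ in the blocks of $\emptyset$ and $\{0,1\}^m$. The optimum is then at most $1$ if $\varphi$ is satisfiable, and at least $r$ otherwise. Thus approximation within any constant factor is NP-hard.

#### Promise constraint satisfaction

Finding a weak coloring when a strong one exists is a promise constraint satisfaction problem. Proving such problems hard by showing that certain functions depend on few coordinates goes back to Austrin, Guruswami and Håstad [4]. Barto and Kozik [7] showed that the PCP theorem can be avoided in arguments of this type. In our setting no point has a prescribed color and there is no negation, so every nonconstant weak coloring must be decoded. Lemma 3.2 is what permits this.

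The reduction in Section 3.2 uses the conflict graph of Feige et al. [17]. Forbidding its small cliques is close in spirit to Sandeep's hardness proof for vector scheduling [26].

### 4.2 Future Work and Open Questions

1. For a prescribed number of clusters, the threshold lies between $\log n/\log\log n$ and $\log n$, up to constant factors. Which is correct?
2. For two clusters, we only place it between $(\log n)^{1/2-o(1)}$ and $O(\log n)$. What is the right exponent?
3. Theorem 1.1(1) preserves the number of clusters but not their sizes. Sizes are preserved only under the hypotheses of parts 2 and 3. Given a bisection with polylogarithmic margin, can one always find a good clustering into two parts of linear size?
4. Our algorithm needs the margin at every point. What can be recovered when a small set of points is exempt?

## References

[1] H. Angelidakis, K. Makarychev, Y. Makarychev. Algorithms for stable and perturbation-resilient problems. STOC 2017.

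[2] S. Arora, R. Ge, S. Sachdeva, G. Schoenebeck. Finding overlapping communities in social networks: toward a rigorous approach. EC 2012.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

[4] P. Austrin, V. Guruswami, J. Håstad. $(2+\epsilon)$-SAT is NP-hard. *SIAM J. Comput.*, 2017.

[5] M.-F. Balcan, A. Blum, S. Vempala. A discriminative framework for clustering via similarity functions. STOC 2008.

[6] A. Ban, N. Linial. Internal partitions of regular graphs. *J. Graph Theory*, 2016.

[7] L. Barto, M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. SODA 2022.

[8] C. Bazgan, Z. Tuza, D. Vanderpooten. The satisfactory partition problem. *Discrete Appl. Math.*, 2006.

[9] S. Ben-David. Computational feasibility of clustering under clusterability assumptions. arXiv:1501.00437.

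[10] I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.*, 2015.

[11] V. Bouquet, F. Delbot, C. Picouleau. Partition of graphs with maximum degree ratio. arXiv:2007.12434.

[12] M. Charikar, N. Gupta, R. Schwartz. Local guarantees in graph cuts and clustering. IPCO 2017.

[13] V. Chvátal. Recognizing decomposable graphs. *J. Graph Theory*, 1984.

[14] A. Czumaj, P. Peng, C. Sohler. Testing cluster structure of graphs. STOC 2015.

[15] A. Daniely, N. Linial, M. Saks. Clustering is difficult only when it does not matter. arXiv:1205.4891.

[16] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.

[17] U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. ACM*, 1996.

[18] G. C. M. Gomes, I. Sau. Finding cuts of bounded degree: complexity, FPT and exact algorithms, and kernelization. *Algorithmica*, 2021.

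[19] V. Kaimanovich, A. Vershik. Random walks on discrete groups: boundary and entropy. *Ann. Probab.*, 1983.

[20] S. Kalhan, K. Makarychev, T. Zhou. Correlation clustering with local objectives. NeurIPS 2019.

[21] A. Kaneko. On decomposition of triangle-free graphs under degree constraints. *J. Graph Theory*, 1998.

[22] R. Peng, H. Sun, L. Zanetti. Partitioning well-clustered graphs: spectral clustering works! *SIAM J. Comput.*, 2017.

[23] P. Pons, M. Latapy. Computing communities in large networks using random walks. *J. Graph Algorithms Appl.*, 2006.

[24] F. Radicchi, C. Castellano, F. Cecconi, V. Loreto, D. Parisi. Defining and identifying communities in networks. *PNAS*, 2004.

[25] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

[26] S. Sandeep. Almost optimal inapproximability of multidimensional packing problems. FOCS 2021.

[27] H.-U. Simon. A tight $\Omega(\log\log n)$-bound on the time for parallel RAMs to compute nondegenerated Boolean functions. FCT 1983.

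[28] L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 1986.

## A Deferred proofs

**Proof** (of Lemma 3.1). The graph has a *block* for each item and $2r$ *judges* for each constraint. A judge of $(v;v_1,\dots,v_r)$ sends $r$ edges to the block of $v$, and for each $i$ one further edge to the block of $v_i$. The number of edges that a block receives from judges is thus a multiple of $2r$. Let $B$ be the least positive multiple of $r$ such that $B(2r-2)$ is at least this number for every block.

A block has $B(2r-1)$ *members*, arranged in a cyclic order. Cover them by $B$ arcs of $2r$ consecutive members, each arc beginning at the last member of the previous one. For each arc, add $r$ *hubs*, each adjacent to all members of the arc. The endpoints of the arcs now have degree $2r$.

The other $B(2r-2)$ members have degree $r$, and we call them *ports*. Attach the edges from the judges to distinct ports. The numbers of used and of unused ports are both multiples of $2r$, so each kind can be divided into sets of size $2r$. Join each set of used ports completely to $r-1$ new hubs, and each set of unused ports completely to $r$ new hubs.

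The resulting graph is simple and $2r$-regular, and has polynomial size. It is bipartite, with the members on one side.

Given a strong coloring, give each block the color of its item, and each judge of $(v;v_1,\dots,v_r)$ the color of $v$. A judge has at most one neighbor of another color. So does a member, since it is adjacent to at most one judge. A hub has none. This is a $(2r-1)$-clustering.

The size of a block depends only on its number of used ports. An automorphism that exchanges two colors therefore matches the blocks and judges of one color with those of the other, preserving sizes. This proves part 1.

Now consider a good clustering. Every vertex has at least $r+1$ neighbors in its own part. In particular, a vertex with $r$ neighbors in some part belongs to that part.

Each hub of an arc lies in the unique part that contains a majority of the arc. Every member of the arc is adjacent to these $r$ hubs, and so lies in the same part. Consecutive arcs intersect, so all members of a block lie in one part, and then so do all of its hubs. Color each item by the part that contains its block.A judge of $(v;v_1,\dots,v_r)$ has $r$ neighbors in the block of $v$, and so lies in its part. It needs one more neighbor there, which means that some $v_i$ has the color of $v$. The coloring is therefore weak. It determines the part of every vertex, and every part contains a block. This proves part 2. $\square$

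**Proof** (of Proposition 3.3). Let $F:\{0,1\}^N\to\{0,1\}$ have sensitivity at most $r$. For each coordinate $i$, let $E_i$ be the set of inputs at which flipping coordinate $i$ changes the value of $F$.

Suppose that $y\in E_i$ and $y\oplus e_j\notin E_i$. Then $F$ is sensitive to coordinate $j$ at $y$ or at $y\oplus e_i$, which happens for at most $2r$ indices $j$. So if $E_i$ is nonempty, it induces a subgraph of the cube with minimum degree at least $N-2r$.

A nonempty subgraph of the cube with minimum degree at least $D$ has at least $2^D$ vertices. This follows by induction on $D$, splitting along a coordinate that is not constant on the subgraph. Hence $|E_i|\ge2^{N-2r}$ for every coordinate $i$ on which $F$ depends. On the other hand, $\sum_i|E_i|\le r2^N$. There are thus at most $r4^r$ such coordinates. $\square$
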